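# Equivalence of Mann type methods with uniform Fejér decrease for split feasibility and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare iterative methods for finding a fixed point of one nonexpansive mapping that also solves a split feasibility problem in Hilbert spaces, assuming that such a point exists. We consider all algorithms whose steps combine boundedly many evaluations of the data with bounded scalar coefficients and which, on every problem, reduce the squared distance to each solution by at least a fixed multiple of the squared residual. We prove that these algorithms are equivalent on each individual problem. First, if one of them converges strongly from every starting point, then all of them do. Second, their worst-case numbers of steps for halving the error, over a ball centred at a solution, are comparable with constants independent of the problem. In particular, they have the same worst-case polynomial order of convergence. Finally, we extend both results to half-space relaxations under Slater conditions, with constants that may then depend on the problem. The result on rates fails for two nonexpansive mappings.

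**Keywords** Split feasibility problems · Fixed point problems · Mann type iterative methods · Relaxed $CQ$ method · Fejér monotonicity · Strong convergence · Rate of convergence

**Mathematics Subject Classification** 47H09 · 47H20 · 47J25 · 65J15

## 1 Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty closed convex sets, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [13] asks for a point of $\Gamma=C\cap A^{-1}Q$. Given also a nonexpansive mapping $S$, we seek

$$x^*\in F:=\operatorname{Fix}(S)\cap\Gamma. \tag{1.1}$$

The basic method for the SFP is Byrne's $CQ$ algorithm [11]. Yang [26] replaced its projections by projections onto half-spaces, and Xu [25] studied both versions in infinite dimensions. For (1.1), Ceng, Ansari and Yao [12] proposed the Mann type extragradient-like algorithm

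$$\begin{cases} y_n=(1-\beta_n)x_n+\beta_nP_C(I-\lambda_nA^*(I-P_Q)A)x_n,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(I-\lambda_nA^*(I-P_Q)A)y_n.\end{cases} \tag{1.2}$$

They proved weak convergence of (1.2) and of a half-space version, and strong convergence of a viscosity modification.

Algorithm (1.2) has many relatives, obtained by adding stages, reordering the operators, varying the parameters or introducing inertia. This raises the question of what such changes can achieve. Is there a problem on which one variant always converges strongly and another does not, or on which one has a better order of convergence?

Strong convergence has mostly been studied one method at a time. Hundal [16] showed that it can fail for alternating projections, and counterexamples for other methods are given in [5,7,8]. It holds for the iterates of an odd averaged mapping [1], and for Mann's iteration of a linear mapping with variable parameters [3]. Regularity assumptions give strong convergence or upper bounds on rates for whole classes of methods [6,10], and metric subregularity is essentially necessary for linear convergence [17]. In general, however, error bounds do not determine the rate for (1.1); see Example 5.1.

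The closest earlier results compare an iteration for a single monotone operator with the semigroup that it generates. Passty [20] and Contreras and Peypouquet [14] do this for square-summable step sizes, and Güler [15] treats the proximal method for a subdifferential. Compositions are compared with a flow in [2] as the relaxation parameter tends to zero. The Mann and Ishikawa iterations are compared in [21] under contractive type assumptions.

In this paper we answer the above question in the negative for every algorithm that has bounded coefficients and satisfies the usual Fejér inequality with a uniform decrease (Definitions 3.1 and 3.2). No regularity of the problem is assumed, and the steps do not tend to zero. The comparisons concern convergence from all starting points and worst-case rates, not individual starting points. Viscosity and hybrid methods, the Douglas–Rachford method, FISTA, and vanishing or unbounded step sizes are not covered.

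Section 2 collects known tools. In Sect. 3 we prove the main technical result: if a scheme satisfies the Fejér inequality at the solutions of all problems, then it satisfies a stronger inequality at every point of the space. Apart from constants, this inequality depends on the scheme through only one number, which acts as a time step. In Sects. 4 and 5 we deduce the equivalence of strong convergence and of rates. Section 6 treats half-space relaxations under Slater conditions.

Three ideas are borrowed. The use of extension theorems to describe finitely many operator evaluations comes from performance estimation [23]. The stronger inequality is a discrete relative of Bénilan's integral inequality [9]. The passage from tracking estimates to convergence follows the theory of almost-orbits [18,20].

## 2 Preliminaries

We write $P_D$ for the projection onto a nonempty closed convex set $D$, and $d(x,D)=\|x-P_Dx\|$. Standard facts quoted without proof can be found in [4]. Among them are the demiclosedness of $I-S$ and the identity

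$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2. \tag{2.1}$$

**Proposition 2.1** *Let $D$ be a nonempty closed convex subset of a real Hilbert space.*

(i) *A point $z\in D$ equals $P_Dx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in D$.*

(ii) *$P_D$ and $I-P_D$ are monotone and nonexpansive, and $\|P_Dx-y\|^2\le\|x-y\|^2-d(x,D)^2$ for $y\in D$.*

(iii) *If $B$ is bounded and linear with $BB^*=I$, then $I-P_{B^{-1}D}=B^*(I-P_D)B$ and $d(x,B^{-1}D)=d(Bx,D)$.*

**Lemma 2.1** (Kirszbraun–Valentine [24]) *A nonexpansive mapping from a subset of a Hilbert space $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$.*

**Lemma 2.2** (Farkas; Theorem 22.3 of [22]) *Let $\ell,\ell_1,\dots,\ell_m$ be continuous affine functions on a Hilbert space. Suppose that $\{z:\ell_j(z)\le0\text{ for all }j\}$ is nonempty and that $\ell\le0$ on this set. Then there are $\mu_j\ge0$ such that $\nabla\ell=\sum_j\mu_j\nabla\ell_j$ and $\ell\le\sum_j\mu_j\ell_j$ everywhere.*

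The finite-dimensional statement in [22] applies after restriction to the span of the gradients.

**Lemma 2.3** *Let $D$ be nonempty, closed and convex, and let $\|x_n-p\|$ be nonincreasing for every $p\in D$. Then $d(x_n,D)$ is nonincreasing, and:*

(i) *if all weak cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly to a point of $D$;*

(ii) *$\{x_n\}$ converges strongly to some $z\in D$ if and only if $d(x_n,D)\to0$, and then $\|x_n-z\|\le2d(x_n,D)$.*

*The same holds for curves indexed by $t\ge0$.*

By a *problem* we mean a quadruple $(S,C,Q,A)$ on arbitrary real Hilbert spaces such that $S:\mathcal H_1\to\mathcal H_1$ is nonexpansive, $\|A\|\le1$ and $F\ne\emptyset$. The bound on $A$ is obtained by scaling $A$ and $Q$ together. A mapping $S:C\to C$ may be replaced by $SP_C$ without changing (1.1) or (1.2).

Put $(A_1,Q_1)=(I,C)$ and $(A_2,Q_2)=(A,Q)$. Define

$$R_0=I-S,\qquad E_k=(I-P_{Q_k})A_k,\qquad R_k=A_k^*E_k\quad(k=1,2),$$

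$$\varphi(x)=\big(d(x,C)^2+d(Ax,Q)^2\big)^{1/2},\qquad \rho(x)=\big(\|x-Sx\|^2+\varphi(x)^2\big)^{1/2}.$$

The mappings $R_0,R_1,R_2$ are monotone and Lipschitz continuous, and $\|R_kx\|\le\rho(x)$. The function $\varphi$ is convex and $\sqrt2$-Lipschitz. The *residual* $\rho$ is $3$-Lipschitz and vanishes exactly on $F$. Proposition 2.1 (i) gives

$$\langle R_ky,x-y\rangle\le\langle E_ky,E_kx\rangle-\|E_ky\|^2,\qquad \forall x,y\in\mathcal H_1,\ k=1,2. \tag{2.2}$$

## 3 Mann type schemes

To include inertial methods, we allow an algorithm to store $r\ge0$ auxiliary vectors. A *state* is an element $X=(x,w)$ of $\mathcal H_1\times\mathcal H_1^r$. We identify $y\in\mathcal H_1$ with $(y,0)$ and write

$$\|X-y\|^2=\|x-y\|^2+\|w\|^2,\qquad \rho(X)^2=\rho(x)^2+\|w\|^2.$$

For methods without memory, such as (1.2), we have $r=0$ and $X=x$.

**Definition 3.1** A *scheme* consists of integers $m\ge1$ and $r\ge0$, types $\sigma(1),\dots,\sigma(m)\in\{0,1,2\}$, and real coefficients $a_{ji},b_j,b_{li}'$. On a given problem it maps $X=(x,w)$ to $X^+=(x^+,w^+)$ as follows. Denote the components of $w$ by $v_{1-r},\dots,v_0$, and compute

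$$\begin{cases} u_j=x-\sum_{i<j}a_{ji}v_i,\quad v_j=R_{\sigma(j)}u_j,& j=1,\dots,m,\\ x^+=x-\sum_{j=1}^mb_jv_j,\quad w_l^+=\sum_{i\le m}b'_{li}v_i,& l=1,\dots,r.\end{cases} \tag{3.1}$$

The scheme is *bounded by* $M$ if $m$, $r$ and the absolute values of all coefficients are at most $M$.

**Definition 3.2** Let $\kappa>0$. A scheme bounded by $M$ is $(\kappa,M)$-*admissible* if, for every problem and every state $X$,

$$\|X^+-p\|^2\le\|X-p\|^2-\kappa\rho(X)^2,\qquad\forall p\in F. \tag{3.2}$$

A *Mann type algorithm* with constants $(\kappa,M)$ assigns to each $x_0\in\mathcal H_1$ a sequence $X_n=(x_n,w_n)$ with $w_0=0$, in which each $X_{n+1}$ is obtained from $X_n$ by a $(\kappa,M)$-admissible scheme. The choice of scheme may depend in any way on $n$, the problem and the iterates.

**Lemma 3.1** *There is $L\ge1$, depending only on $M$, such that for every scheme bounded by $M$ and every problem, the numbers $\|u_j-x\|$, $\rho(u_j)$ and $\|x^+-x\|$ are at most $L\rho(X)$.*

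*Proof* We have $\|v_i\|\le\rho(X)$ for $i\le0$. For $j\ge1$,

$$\|u_j-x\|\le2M^2\max_{i<j}\|v_i\|,\qquad \|v_j\|\le\rho(u_j)\le\rho(X)+3\|u_j-x\|,$$

where an empty maximum is zero. The assertion follows by induction on $j\le M$. □

The next proposition and remark give examples of admissible schemes. Put $V_\lambda=P_C(I-\lambda R_2)$.

**Proposition 3.1** *Let $0<\eta\le\frac12$. The following steps are admissible, with constants depending only on $\eta$:*

(i) *$x^+=Tx$, where $T:=\frac12(I+S)V_1$;*

(ii) *a step of (1.2) with $\alpha\in[\eta,1-\eta]$, $\beta\in[0,1]$ and $\lambda\in[\eta,2-\eta]$;*

(iii) *the extragradient step $x^+=\alpha x+(1-\alpha)SP_C(x-\lambda R_2V_\lambda x)$ of [19], with $\alpha,\lambda\in[\eta,1-\eta]$.*

*Proof* Since $S=I-R_0$ and $P_C=I-R_1$, all three are schemes bounded by $5$, with $r=0$. Fix $p\in F$ and put $e(x)^2=d(Ax,Q)^2+d(x-\lambda R_2x,C)^2$. By (2.2) and Proposition 2.1 (ii), for $\lambda\in[\eta,2-\eta]$,

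$$\|V_\lambda x-p\|^2\le\|x-p\|^2-\eta e(x)^2,\qquad \|x-V_\lambda x\|\le3e(x),\qquad \varphi(x)\le4e(x). \tag{3.3}$$

(i) By (2.1), the squared distance to $p$ decreases by at least $\eta e(x)^2+\frac14\|R_0V_1x\|^2$. Moreover, $\|R_0x\|\le\|R_0V_1x\|+6e(x)$. Together with (3.3), this gives (3.2).

(ii) Put $y=(1-\beta)x+\beta V_\lambda x$, $z=V_\lambda y$ and $D^2=\beta e(x)^2+e(y)^2+\|x-Sz\|^2$. By (2.1) and (3.3), the decrease is at least $\eta^2D^2$. Also $\|x-y\|\le3D$ and $\|y-z\|\le3D$. Hence $\|x-Sx\|\le7D$ and $\varphi(x)\le9D$.

(iii) Put $y=V_\lambda x$ and $z=P_C(x-\lambda R_2y)$. Proposition 2.1 and the nonexpansivity of $R_2$ give the usual extragradient estimate

$$\|z-p\|^2\le\|x-p\|^2-(1-\lambda)\big(\|x-y\|^2+\|y-z\|^2\big)-2\lambda\langle R_2y,y-p\rangle.$$

By (2.1) and (2.2), the decrease is at least $\eta^2D^2$, where now $D^2=\|x-y\|^2+\|y-z\|^2+d(Ay,Q)^2+\|x-Sz\|^2$. Finally, $d(x,C)\le D$, $d(Ax,Q)\le2D$ and $\|x-Sx\|\le3D$. □

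*Remark 3.1* Let $\Phi$ be $(\kappa,M)$-admissible with $r=0$.

(a) Let $\Psi$ be a scheme with $r=0$ that satisfies (3.2) with $\kappa=0$, such as $I$, $S$ or $SV_1$. Then $\Psi\Phi$ and $\alpha\Psi+(1-\alpha)\Phi$, $0\le\alpha\le1-\eta$, are admissible. This yields Ishikawa type and multi-step variants.

(b) Consider the inertial iteration $\bar x_{n+1}=\Phi(\bar x_n+\theta\Delta)$, where $\Delta=\bar x_n-\bar x_{n-1}$, $\bar x_{-1}=\bar x_0$ and $0<\theta\le\frac12$. Put

$$x=\bar x_n+\tfrac{\theta}{1-\theta}\Delta,\qquad w=\sqrt\theta\,\Delta,\qquad u=\bar x_n+\theta\Delta,\qquad g=\Phi u-u.$$

Then $u=x-\frac{\theta^{3/2}}{1-\theta}w$, $x^+=x+\frac{g}{1-\theta}$ and $w^+=\theta w+\sqrt\theta\,g$, which is a scheme with $r=1$. From $2\langle g,u-p\rangle\le-\|g\|^2-\kappa\rho(u)^2$ we obtain

$$\|X^+-p\|^2\le\|X-p\|^2-\kappa\rho(u)^2-\|w\|^2+10\theta\big(\|g\|^2+\|w\|^2\big).$$

Since $\|g\|\le L\rho(u)$ and $\rho(x)\le\rho(u)+3\|w\|$, this scheme is admissible when $20\theta\le\min\{1,\kappa/L^2\}$.

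Inequality (3.2) concerns solutions only. We now show that its validity on all problems controls the distance to an arbitrary point.

**Theorem 3.1** *Consider a $(\kappa,M)$-admissible scheme and put $h=\sum_{\sigma(j)=0}b_j$. Then $\kappa/(4L)\le h\le M^2$. Moreover, for every problem, every state $X=(x,w)$ and every $y\in\mathcal H_1$,*

$$\begin{aligned}&\|X^+-y\|^2-\|X-y\|^2+h\big(\|x-Sy\|^2-\|x-y\|^2\big)\\&\qquad\le-\kappa\rho(X)^2+4L\rho(X)\big(h\|y-Sy\|+M^2\varphi(y)\big).\end{aligned} \tag{3.4}$$

*Proof* Schemes commute with translations of the problem, so we may assume that $0\in F$. We append to the scheme three stages with $u_j=x$, one of each type, and give their outputs zero coefficients. This changes neither $X^+$ nor the bounds of Lemma 3.1. Let $J_k$ be the set of stages of type $k$.

STEP 1. We construct an enlarged problem in which each type of evaluation has a coordinate of its own.

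Let $0<\varepsilon\le1/(M^2+1)$ and $\gamma=\sqrt{1-\varepsilon^2}$. On $\widetilde{\mathcal H}=\mathcal H_1\times\mathbb R\times\mathcal H_1\times\mathcal H_2$ define

$$\tilde S(u,s,\xi_1,\xi_2)=(Su,\max\{s-\varepsilon,-1\},\xi_1,\xi_2),\qquad \tilde A_k(u,s,\xi_1,\xi_2)=\gamma A_ku+\varepsilon\xi_k.$$

Then $\tilde S$ is nonexpansive, $\tilde A_1\tilde A_1^*=I$ and $\|\tilde A_2\|\le1$. Thus $(\tilde S,\tilde A_1^{-1}C,Q,\tilde A_2)$ is a problem, and $(0,-1,0,0)$ is a solution. Put $\tilde E_k=(I-P_{Q_k})\tilde A_k$. By Proposition 2.1 (iii), this problem has $\tilde R_k=\tilde A_k^*\tilde E_k$ for $k=1,2$, and $\tilde\varphi(z)^2=\|\tilde E_1z\|^2+\|\tilde E_2z\|^2$.

Embed $\mathcal H_1$ in $\widetilde{\mathcal H}$ as the first factor and apply the scheme to $X$ in the enlarged problem. Denote the resulting vectors by $\tilde u_j,\tilde v_j$ and the new state by $\tilde X^+$. For $j\in J_k$, $k=1,2$, put

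$$q_j=P_{Q_k}\tilde A_k\tilde u_j,\qquad e_j=\tilde A_k\tilde u_j-q_j.$$

By induction, the $s$-coordinate of each $\tilde u_j$ has modulus at most $M^2\varepsilon\le1-\varepsilon$, and the last three coordinates of $\tilde v_j$ are

$$(\varepsilon,0,0)\ \text{ for }j\in J_0,\qquad(0,\varepsilon e_j,0)\ \text{ for }j\in J_1,\qquad(0,0,\varepsilon e_j)\ \text{ for }j\in J_2. \tag{3.5}$$

STEP 2. Define affine functions on $\widetilde{\mathcal H}$ by

$$\begin{aligned}\ell(z)&=\|\tilde X^+-z\|^2-\|X-z\|^2+\kappa\tilde\rho(X)^2,\\ \ell_j(z)&=\|\tilde S\tilde u_j-z\|^2-\|\tilde u_j-z\|^2&&(j\in J_0),\\ \ell_j(z)&=2\langle e_j,\tilde A_kz-q_j\rangle&&(j\in J_k,\ k=1,2).\end{aligned}$$

If $\ell_j(z)\le0$ for all $j$, then $\ell(z)\le0$.

Indeed, for such $z$, the assignments $\tilde u_j\mapsto\tilde S\tilde u_j$ $(j\in J_0)$ and $z\mapsto z$ define a nonexpansive mapping on a finite set. By Lemma 2.1, it has a nonexpansive extension $S'$ to $\widetilde{\mathcal H}$. For $k=1,2$, let $Q_k'$ be the convex hull of $\tilde A_kz$ and the points $q_j$, $j\in J_k$. For $j\in J_k$, each of these generators $q$ satisfies $\langle e_j,q-q_j\rangle\le0$. Hence $P_{Q'_k}\tilde A_k\tilde u_j=q_j$.

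Now $z$ solves the problem $(S',\tilde A_1^{-1}Q_1',Q_2',\tilde A_2)$. By induction on $j$, the scheme applied to $X$ in this problem produces the same $\tilde u_j$, $\tilde v_j$ and $\tilde X^+$. Because of the three appended stages, the residual of $X$ is also the same. Therefore (3.2) gives $\ell(z)\le0$.

STEP 3. There are $\mu_j\ge0$ such that $\ell\le\sum_j\mu_j\ell_j$ on $\widetilde{\mathcal H}$ and

$$\sum_{j\in J_0}\mu_j=h,\qquad\sum_{j\in J_k}\mu_je_j=\sum_{j\in J_k}b_je_j\quad(k=1,2). \tag{3.6}$$

Indeed, all $\ell_j$ are nonpositive at the solution $(0,-1,0,0)$, so Lemma 2.2 applies. Since $\nabla\ell_j=2\tilde v_j$ and $\nabla\ell=2\sum_jb_j\tilde v_j$, the multipliers satisfy $\sum_j\mu_j\tilde v_j=\sum_jb_j\tilde v_j$. Comparing the last three coordinates by means of (3.5) gives (3.6). In particular, $h\ge0$.

STEP 4. Inequality (3.4) holds.

Indeed, let $z\in\widetilde{\mathcal H}$ be arbitrary. For $j\in J_k$, $k=1,2$, Proposition 2.1 (i) gives $\ell_j(z)\le2\langle e_j,\tilde E_kz\rangle$. By (3.6) and Lemma 3.1,

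$$\sum_{j\in J_1\cup J_2}\mu_j\ell_j(z)\le2\sum_{k=1}^2\Big\langle\sum_{j\in J_k}b_je_j,\tilde E_kz\Big\rangle\le2M^2L\tilde\rho(X)\tilde\varphi(z).$$

Put $\zeta=z-\tilde Sz$. For $j\in J_0$, expanding $\|\tilde S\tilde u_j-z+\zeta\|^2\le\|\tilde u_j-z\|^2$ gives

$$\begin{aligned}\ell_j(z)&\le-2\langle\zeta,\tilde S\tilde u_j-z\rangle-\|\zeta\|^2\\&=-\big(\|x-\tilde Sz\|^2-\|x-z\|^2\big)+2\langle\zeta,x-\tilde S\tilde u_j\rangle.\end{aligned}$$

Here $\|x-\tilde S\tilde u_j\|\le2L\tilde\rho(X)$ by Lemma 3.1. Multiply by $\mu_j$, sum over $J_0$ and use Step 3. This proves (3.4) for the enlarged problem at the point $z$.

Take $z=(y,0,0,0)$ and let $\varepsilon\to0$. All the mappings involved are jointly continuous in $\varepsilon$ and their argument. At $\varepsilon=0$ they reduce on the first factor to those of the original problem. Hence (3.4) follows.

STEP 5. The bounds on $h$ hold.

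Indeed, $h\le M^2$ is clear. Apply (3.4) with $\mathcal H_1=\mathcal H_2=C=Q=\mathbb R$, $A=I$, $S=0$, $w=0$ and $x=y=1$. Its left side is nonnegative and its right side is $4Lh-\kappa$. □

## 4 Strong convergence of Mann type algorithms

Let $\{X_n\}$ be generated by a Mann type algorithm. Let $h_n$ be the number $h$ of its $n$th scheme, and put

$$t_n=\sum_{k<n}h_k,\qquad\rho_n=\rho(X_n),\qquad\delta_n=d(X_n,F)=\big(d(x_n,F)^2+\|w_n\|^2\big)^{1/2}.$$

By Lemma 3.1 and Theorem 3.1, there is an integer $K\ge1$, depending only on $\kappa$ and $M$, such that for all $n\ge0$ and $y\in\mathcal H_1$,

$$\begin{gathered}K^{-1}\le h_n\le K,\qquad\|x_{n+1}-x_n\|\le K\rho_n,\\ \frac{\|X_{n+1}-y\|^2-\|X_n-y\|^2}{h_n}+\|x_n-Sy\|^2-\|x_n-y\|^2\le K\rho_n\rho(y)-\frac{\rho_n^2}{K}.\end{gathered} \tag{4.1}$$

The comparison arguments of Sects. 4 and 5 use only (4.1) and $w_0=0$. Taking $y\in F$ shows that $\|X_n-y\|$ is nonincreasing, and taking $y=P_Fx_n$ gives

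$$h_n\rho_n^2\le K(\delta_n^2-\delta_{n+1}^2). \tag{4.2}$$

Hence $w_n\to0$ and $\rho(x_n)\to0$. By demiclosedness and the weak lower semicontinuity of $\varphi$, all weak cluster points of $\{x_n\}$ lie in $F$. By Lemma 2.3, $\{x_n\}$ converges weakly to a point of $F$, and it converges strongly if and only if $\delta_n\to0$.

We compare every algorithm with the same differential equation,

$$y'(t)=-Gy(t),\qquad G=R_0+R_1+R_2. \tag{4.3}$$

Since $G$ is monotone and Lipschitz continuous, the solutions $y(t)=W(t)y(0)$ exist for all $t\ge0$, and each $W(t)$ is nonexpansive. We have $\|Gy\|\le2\rho(y)$. The identity $2\langle R_0y,x-y\rangle=\|x-Sy\|^2-\|x-y\|^2-\|R_0y\|^2$ and (2.2) yield

$$2\langle Gy,x-y\rangle\le\|x-Sy\|^2-\|x-y\|^2-\rho(y)^2+2\varphi(x)\varphi(y). \tag{4.4}$$

In particular,

$$\frac{d}{dt}\|y(t)-p\|^2\le-\rho(y(t))^2,\qquad\forall p\in F. \tag{4.5}$$

A strong limit of $y(t)$ must therefore lie in $F$, and it exists if and only if $d(y(t),F)\to0$.

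The next proposition bounds the distance between the algorithm and the flow by the progress of either one.

**Proposition 4.1** *Put $\Lambda=14K^4$. For $0\le i<n$,*

$$\|X_n-W(t_n-t_i)x_i\|^2\le\Lambda(\delta_i^2-\delta_n^2), \tag{4.6}$$

$$\|X_n-W(t_n)x_0\|^2\le\Lambda\big(d(x_0,F)^2-d(W(t_n)x_0,F)^2\big). \tag{4.7}$$

*Proof* Let $y(t)=W(t-t_i)x_i$. For $k\ge i$ and $t=t_k+\tau h_k$ with $0\le\tau\le1$, put

$$g(t)=(1-\tau)\|X_k-y(t)\|^2+\tau\|X_{k+1}-y(t)\|^2.$$

Then $g$ is continuous and piecewise $C^1$, and $g(t_i)=\|w_i\|^2$. On $(t_k,t_{k+1})$, writing $y=y(t)$, we have

$$g'(t)=\frac{\|X_{k+1}-y\|^2-\|X_k-y\|^2}{h_k}+2\langle Gy,x_k-y\rangle+2\tau\langle Gy,x_{k+1}-x_k\rangle.$$

Estimate the first term by (4.1) and the second by (4.4). The expressions $\|x_k-Sy\|^2-\|x_k-y\|^2$ cancel. The third term is at most $4K\rho_k\rho(y)$. Thus

$$g'(t)\le7K\rho_k\rho(y)-K^{-1}\rho_k^2-\rho(y)^2\le13K^3\min\{\rho_k^2,\rho(y)^2\}.$$

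Integrating the bound by $\rho_k^2$ and using $\|w_i\|^2\le Kh_i\rho_i^2$, we obtain $g(t_n)\le14K^3\sum_{k=i}^{n-1}h_k\rho_k^2$. Now (4.2) gives (4.6).

For $i=0$ we have $g(0)=0$. Integrating the bound by $\rho(y)^2$ and using (4.5) with $p=P_Fx_0$ gives (4.7). □

**Theorem 4.1** *For any problem $(S,C,Q,A)$, the following statements are equivalent:*

(i) *some Mann type algorithm converges strongly from every starting point;*

(ii) *every Mann type algorithm converges strongly from every starting point;*

(iii) *$\{T^nx\}$ converges strongly for every $x\in\mathcal H_1$, where $T=\frac12(I+S)P_C(I-A^*(I-P_Q)A)$;*

(iv) *every solution of (4.3) converges strongly.*

*If they fail, then for each $(\kappa,M)$ there is a nonempty open set $U\subset\mathcal H_1$ such that every Mann type algorithm with these constants, started in $U$, converges weakly but not strongly.*

*Proof* Proposition 3.1 (i) gives (ii) ⇒ (iii) ⇒ (i).

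Assume (iv), and let $\delta_\infty=\lim_n\delta_n$ for a sequence generated by any Mann type algorithm. By (4.6),

$$\delta_n\le d(W(t_n-t_i)x_i,F)+\big(\Lambda(\delta_i^2-\delta_\infty^2)\big)^{1/2}.$$

Letting $n\to\infty$ and then $i\to\infty$, we get $\delta_\infty=0$. Thus (ii) holds.

Now suppose that (iv) fails. The function $\psi(x)=\lim_{t\to\infty}d(W(t)x,F)$ is $1$-Lipschitz, and $\psi(\bar x)>0$ for some $\bar x$. Hence

$$U=\big\{x:\Lambda\big(d(x,F)^2-\psi(x)^2\big)<\psi(x)^2\big\}$$

is open. It contains $W(s)\bar x$ for large $s$, because $\psi(W(s)\bar x)=\psi(\bar x)$ and $d(W(s)\bar x,F)\to\psi(\bar x)$. For $x_0\in U$ and any algorithm with constants $(\kappa,M)$, inequality (4.7) gives

$$\delta_n\ge\psi(x_0)-\big(\Lambda(d(x_0,F)^2-\psi(x_0)^2)\big)^{1/2}>0,\qquad\forall n\ge1.$$

This proves the last assertion and shows that (i) fails. □

Results known for one iteration now pass to the whole class.

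**Corollary 4.1** (i) *There is a single problem in $\ell^2$, with $S=A=I$, on which every Mann type algorithm fails to converge strongly from a nonempty open set of starting points.*

(ii) *If $S$ is odd, $C=-C$ and $Q=-Q$, then every Mann type algorithm converges strongly. The same holds for every problem in which $S$, $C$ and $Q$ are affine.*

*Proof* (i) Hundal [16] constructed intersecting closed convex sets $C,Q\subset\ell^2$ for which some orbit of $P_CP_Q$ does not converge strongly. For $S=A=I$ we have $T=P_CP_Q$.

(ii) The mapping $T$ is odd and nonexpansive, and $T^{n+1}x-T^nx\to0$ by (4.1) and (4.2). In a Hilbert space the iterates of such a mapping converge strongly [1, Theorem 1.1]. The affine case reduces to this one by moving a solution to the origin. □

## 5 Rates of convergence of Mann type algorithms

In this section $B$ is a closed ball of radius $R>0$ centred at a point of $F$. If $x_0\in B$, then all $x_n$ and all $W(t)x_0$ lie in $B$. The number $\delta_n$ measures the error: if $x_n\to z$, then $\delta_n\le\|X_n-z\|\le2\delta_n$ by Lemma 2.3.

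**Theorem 5.1** *For each $(\kappa,M)$ there is an integer $\nu$, independent of the problem and of $B$, with the following property. Let $\mathcal A$ and $\mathcal A'$ be Mann type algorithms with constants $(\kappa,M)$, let $\varepsilon>0$, and let $N\ge1$ be an integer. Suppose that $\mathcal A$ satisfies*

$$\delta_N\le\tfrac12\delta_0\quad\text{whenever }x_0\in B\text{ and }\delta_0\ge\varepsilon/8.$$

*Then every sequence generated by $\mathcal A'$ from a point of $B$ satisfies*

$$\delta'_{i+\nu N}\le\tfrac12\delta'_i\quad\text{whenever }\delta'_i\ge\varepsilon.$$

*Proof* Put $\vartheta=1-1/(16\Lambda)$ and choose an integer $J$ with $\vartheta^J\le\frac14$. For $0\le b\le a$,

$$b\le\tfrac a2+\big(\Lambda(a^2-b^2)\big)^{1/2}\quad\Longrightarrow\quad b^2\le\vartheta a^2, \tag{5.1}$$

since either $b\le\frac34a$ or $\Lambda(a^2-b^2)\ge a^2/16$.

STEP 1. If $x\in B$ and $d(x,F)\ge\varepsilon/4$, then $d(W(JKN)x,F)\le\frac12d(x,F)$.

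Indeed, put $D(s)=d(W(s)x,F)$ and suppose that the claim fails. Then $D(s)>\varepsilon/8$ for $0\le s\le JKN$. For such $s$, start $\mathcal A$ at $W(s)x\in B$. The hypothesis and (4.7) give

$$D(s+t_N)\le\tfrac12D(s)+\big(\Lambda(D(s)^2-D(s+t_N)^2)\big)^{1/2}.$$

Since $t_N\le KN$ and $D$ is nonincreasing, (5.1) yields $D(s+KN)^2\le\vartheta D(s)^2$. Applying this $J$ times gives $D(JKN)\le\frac12D(0)$, a contradiction.

STEP 2. The conclusion holds with $\nu=J^2K^2$.

Indeed, put $N'=JK^2N$ and suppose that $\delta'_{i+JN'}>\frac12\delta'_i\ge\varepsilon/2$. Let $j\in\{i,i+N',\dots,i+(J-1)N'\}$. Then $t'_{j+N'}-t'_j\ge JKN$, and

$$d\big(W(t'_{j+N'}-t'_j)x'_j,F\big)\le\tfrac12\delta'_j.$$

This follows from Step 1 if $d(x'_j,F)\ge\varepsilon/4$, and from $\varepsilon/4<\frac12\delta'_j$ otherwise. By (4.6) and (5.1), we get $(\delta'_{j+N'})^2\le\vartheta(\delta'_j)^2$. Applying this $J$ times gives a contradiction. □

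**Corollary 5.1** *Fix a problem, a ball $B$ as above and $\gamma>0$. Each of the following properties holds either for all Mann type algorithms or for none:*

(i) *$\sup_{x_0\in B}\delta_n\to0$;*

(ii) *$\sup_{x_0\in B}\delta_n=O(n^{-\gamma})$;*

(iii) *there are $c>0$ and $\theta\in(0,1)$ such that $\delta_n\le c\,\theta^n\delta_0$ for all $n$ and all $x_0\in B$.*

*Proof* Any two algorithms $\mathcal A,\mathcal A'$ have common constants $(\kappa,M)$. Suppose that $\mathcal A$ satisfies (i). For each $j\ge1$, the hypothesis of Theorem 5.1 holds with $\varepsilon=2^{-j}R$ and some $N=N_j$. By induction, $\delta'_n\le2^{-j}R$ for $n\ge\nu(N_1+\dots+N_j)$, so $\mathcal A'$ satisfies (i).

Under (ii) we can take $N_j=O(2^{j/\gamma})$. Then $N_1+\dots+N_j=O(2^{j/\gamma})$, which gives (ii) for $\mathcal A'$. Under (iii), one $N$ works for all $\varepsilon$, so $\delta'_{i+\nu N}\le\frac12\delta'_i$ for all $i$. □

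Part (iii) is in line with the known connection between linear convergence and error bounds [6,17]. The first example below shows that error bounds do not determine the order in (ii). The second shows that the restriction to one nonexpansive mapping is needed.

In both examples, $\mathcal H_1$ is the $\ell^2$-sum of copies of $\mathbb R^2$ indexed by $k\ge2$, $B$ is the unit ball, $Q=\mathcal H_2$, and

$$C=\{x:\|x^{(k)}\|\le\omega_k\text{ for all }k\},\qquad\omega_k=2^{-k}.$$

A block-diagonal linear nonexpansive mapping leaves $C$ invariant. We use the elementary estimates

$$\sum_k\omega_ke^{-n\omega_k/4}=O(n^{-1}),\qquad\max_k\omega_k(1-\omega_k^2)^n\ge\tfrac1{9}n^{-1/2}. \tag{5.2}$$

For the second, choose $k$ with $\frac1{64n}\le\omega_k^2\le\frac1{16n}$.

*Example 5.1* Let the $k$th block of $S$ be $(1-\omega_k)I$ in one problem, and the rotation through the angle $\omega_k$ in another. Both problems have $F=\{0\}$, and their residuals agree up to constant factors. On $C$, the mapping $T$ multiplies the norm of the $k$th block by $1-\omega_k/2$ and by $\cos(\omega_k/2)$, respectively. By (5.2), the worst-case error is $O(n^{-1})$ in the first problem and at least $\frac19n^{-1/2}$ in the second.

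*Example 5.2* Let $S_+$ and $S_-$ have the blocks

$$(1-2\omega_k^2)I-\omega_k\begin{pmatrix}1&\mp1\\ \pm1&0\end{pmatrix}.$$

The displayed matrix is monotone and has squared norm at most $3$. Hence each block has squared norm at most $(1-2\omega_k^2)^2+3\omega_k^2<1$. So $S_\pm$ are nonexpansive, with $0$ as their only fixed point. Consider

$$x_{n+1}=(\alpha I+\beta_+S_++\beta_-S_-)P_Cx_n,$$

with positive constant weights summing to one. For arbitrary consistent data, this step satisfies the analogue of (3.2) with squared residual $\|x-S_+x\|^2+\|x-S_-x\|^2+d(x,C)^2$.

If $\beta_+=\beta_-=\frac14$, the second coordinate of the $k$th block is multiplied by $1-\omega_k^2$. By (5.2), the worst-case error is at least $\frac19n^{-1/2}$.

If $\beta_+=\frac58$ and $\beta_-=\frac18$, the $k$th block of $\alpha I+\beta_+S_++\beta_-S_-$ is

$$\Big(1-\tfrac32\omega_k^2\Big)I-\omega_k\begin{pmatrix}3/4&-1/2\\1/2&0\end{pmatrix}.$$

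The last matrix has nonreal eigenvalues with real part $\frac38$ and modulus $\frac12$. Thus the blocks are simultaneously diagonalizable over $\mathbb C$, and their eigenvalues have squared modulus at most $1-\omega_k/2$. By (5.2), the worst-case error is $O(n^{-1})$. With two nonexpansive mappings, a change of constant weights can therefore change the order of convergence.

## 6 Mann type relaxed $CQ$ algorithms

Following [12,25,26], let

$$C=\{x:c(x)\le0\},\qquad Q=\{y:q(y)\le0\},$$

where $c:\mathcal H_1\to\mathbb R$ and $q:\mathcal H_2\to\mathbb R$ are convex and bounded on bounded sets. Their subgradients then exist everywhere and are bounded on bounded sets. Choose $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$, and put

$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\}.$$

A *relaxed* Mann type algorithm is defined as in Definition 3.2, except that its $n$th scheme is applied to the problem $(S,C_n,Q_n,A)$. The schemes of Proposition 3.1 (ii) give the relaxed algorithm of [12].

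**Theorem 6.1** *Suppose that $c(\hat x)<0$ and $q(\hat y)<0$ for some $\hat x\in\mathcal H_1$ and $\hat y\in\mathcal H_2$. Then the equivalence of (i)–(iv) in Theorem 4.1, Theorem 5.1 and Corollary 5.1 remain valid for the class of all exact and relaxed Mann type algorithms. The integer $\nu$ may now also depend on the problem, on $c$ and $q$, and on $B$.*

No relation between $\hat x$, $\hat y$, $A$ and $S$ is required.

*Proof* Since $C\subset C_n$ and $Q\subset Q_n$, every point of $F$ solves the $n$th relaxed problem, and the residual $\rho^{(n)}$ of that problem satisfies $\rho^{(n)}\le\rho$. By (3.2), a relaxed algorithm started in a ball $B$ centred in $F$ stays in $B$.

If $c(x_n)>0$, convexity shows that

$$x_n+\frac{c(x_n)}{c(x_n)-c(\hat x)}(\hat x-x_n)\in C.$$

Since $d(x_n,C_n)=c(x_n)/\|\xi_n\|$, it follows that

$$d(x_n,C)\le\frac{\|\xi_n\|\,\|x_n-\hat x\|}{|c(\hat x)|}\,d(x_n,C_n).$$

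This inequality is trivial if $c(x_n)\le0$. The same argument applies to $Ax_n$ and $Q$. Hence there is $\tau\in(0,1]$ such that

$$\tau\rho(X_n)\le\rho^{(n)}(X_n)\le\rho(X_n)$$

for all $n$ and all starting points in $B$.

Apply Lemma 3.1 and Theorem 3.1 to $(S,C_n,Q_n,A)$. The preceding bounds give (4.1) for the original problem, with $K$ replaced by an integer at least $K/\tau^2$. Thus Proposition 4.1 holds for all starting points in $B$, with a constant depending on $B$.

The proofs of Theorem 5.1 and Corollary 5.1 use only starting points in $B$, so they apply unchanged. In the proof of Theorem 4.1, choose $B$ to contain $x_0$ when proving (iv) ⇒ (ii). When (iv) fails, choose $B$ to contain $\bar x$ and start the algorithm at $W(s)\bar x\in B$ with $s$ large. □

*Remark 6.1* The Slater hypothesis cannot be omitted from the statement on rates. Let $\mathcal H_1=\mathcal H_2=\mathbb R$, $S=A=I$, $q\equiv-1$ and $c(x)=\int_0^{|x|}e^{-1/s}\,ds$. Then $C=\{0\}$, and $T$ reaches the solution in one step. For $x>0$ we have $c(x)\le x^2e^{-1/x}$. Hence the relaxed version of $T$, started in $(0,1)$, satisfies

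$$x_{n+1}=x_n-\frac{c(x_n)}{c'(x_n)}\ge x_n-x_n^2,$$

and it does not converge linearly.
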